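\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\reals}{\mathbb{R}}

\title{One pass suffices to adapt to an unknown corruption level.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Corrupt samples do not announce their number.
Jain, Orlitsky, and Ravindrakumar showed that a robust estimator can do
without it, at the price of a factor of essentially 2 in the error, or 3 if
one may only compute distances between estimates.
This note derives the factor 3 from one inequality about three points:
keep a single guess, and replace it whenever the next estimate is more than
twice its own claimed error away.
A correct estimate never makes the guess worse.
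The usual extremal index and all-pairs test are not needed.
The factor 2 and its optimality take a few more lines, and in Euclidean space
a variant of the same pass attains it.
\end{abstract}

\section{Motivation}

A robust estimator learns a distribution or parameter $x$ from data of which
a fraction $\alpha$ is corrupt.
Typically it asks for a guess $\beta$ of this fraction, and promises error
$f(\beta)$ only if $\beta\ge\alpha$.
Jain, Orlitsky, and Ravindrakumar~\cite{JOR22} proved that no guess is needed.
In any metric space, the outputs for a finite list of guesses can be combined
into one point whose error is at most twice the best valid promise.
The factor 2 is optimal, and factor 3 is attainable from the distances between
the outputs alone.

Their two estimators are forms of Lepski's method~\cite{Lepski90}, see
also~\cite{Birge01,Mathe06}.
One intersects confidence balls, as was done for intervals
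in~\cite{GN97,Catoni12}.
The other selects the first output that is close to all later ones.
The method was applied to an unknown corruption level in~\cite{DM22}, among
others, and remains in use for that purpose~\cite{DIKP25}.

The proofs of the factor 3 that we know share one plan.
Define the least index that passes a test against every larger index.
Show that the true index passes, and infer that the selected index is no
larger.
Then use the test between these two indices to bound the error.
With $k$ guesses, the definition involves $\binom k2$ distances.
Comparing only neighbors~\cite{DPR10} is cheaper, but its analysis sums a
geometric series and the constant suffers.

We replace this plan by the observation that one correct estimate can repair
any guess without harming it.
The proof looks at one estimate at a time, never compares two error bounds,
and uses $k-1$ distances.

The closest procedure we know is the stagewise aggregation of Belomestny and
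Spokoiny~\cite{BS07}, which also updates a single running estimate.
It starts with the safest estimate and adopts the next one when the two
\emph{agree}.
Ours starts with the riskiest and adopts the next one when they
\emph{disagree}.
A single step is a pre-test estimator in the spirit of~\cite{Bancroft44}, and
the property of never moving away from a feasible point is the Fej\'er
monotonicity familiar from projection methods~\cite{MS54}.

Section~\ref{sec:puzzle} proves the three geometric statements
of~\cite{JOR22}, and Section~\ref{sec:app} deduces their conversion of robust
algorithms.
Section~\ref{sec:ext}, which is not needed for these proofs, asks when the
factor 3 can be lowered cheaply.

\section{Second opinions}\label{sec:puzzle}

The following is the AirTag puzzle of~\cite{JOR22}, told sequentially.
A traveler looking for an inn asks $k$ passers-by.
Each names a spot and a margin of error.
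The first few may be talking nonsense, but from some unknown person on, all
are right.
How well can the traveler do, compared with that person's margin?

Formally, the input consists of points $x_1,\dots,x_k$ in a metric space
$(\cM,d)$ and margins $r_1,\dots,r_k\ge0$.
Opinion $i$ is \emph{correct} for a target $x\in\cM$ if $d(x_i,x)\le r_i$.
An estimator $\hat x$ has \emph{factor} $c$ if for every input, target $x$,
and index $a$,
\[
\text{opinions } a,\dots,k \text{ are correct for } x
\quad\Longrightarrow\quad
d(\hat x,x)\le c\,r_a .
\]
This is the definition in~\cite{JOR22}, with the guesses listed as
$\beta_1<\dots<\beta_k$ and $r_i=f(\beta_i)$, except that the margins need not
be monotone.

The traveler need only remember one spot. Let $y_0=x_1$ and
\[
y_i=
\begin{cases}
y_{i-1} & \text{if } d(y_{i-1},x_i)\le 2r_i,\\
x_i & \text{otherwise.}
\end{cases}
\]

\begin{Lemma}\label{lem:three}
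The final guess $y_k$ has factor 3.
\end{Lemma}
\begin{proof}
Suppose opinion $i$ is correct.
If the guess stays, its error is unchanged and at most $2r_i+r_i$.
If it moves, its error drops from more than $2r_i-r_i$ to at most $r_i$.
Either way,
\begin{equation}\label{eq:step}
d(y_i,x)\le\min\{d(y_{i-1},x),\,3r_i\}.
\end{equation}
So the error is at most $3r_a$ after step $a$, and never grows again.
\end{proof}

This is not the classical argument in disguise, because the selected index may
exceed $a$.
On the line, take target $0$, opinions $4,0,-3$, and margins $1,2,3$.
Then $a=2$ is valid, yet the traveler ends at $x_3$.

A traveler who can search all of $\cM$ does better.
Fine a point $2^i$ for each opinion $i$ that is incorrect for it, and let $z$
be a point with the least total fine.
One exists because fines are non-negative integers.

\begin{Lemma}\label{lem:two}
The point $z$ has factor 2.
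\end{Lemma}
\begin{proof}
The target pays less than $2^a$, hence so does $z$, and therefore both are
within $r_a$ of $x_a$.
\end{proof}

The point $z$ is a valid output of the ball-intersection rule of~\cite{JOR22}.
Thus Lemma~\ref{lem:two}, unlike Lemma~\ref{lem:three}, only shortens the known
argument.
Likewise, the matching lower bound is their example with one margin set to
zero, which removes a limit.

\begin{Lemma}\label{lem:lb}
Even on the line, every estimator has factor at least 2.
\end{Lemma}
\begin{proof}
Take $x_1=1$, $r_1=0$ and $x_2=0$, $r_2=1$.
Target $1$ with $a=1$ forces $\hat x=1$.
Target $-1$ with $a=2$ then gives error $2r_2$.
\end{proof}

If margins must be positive, the same two targets with a small $r_1>0$ give
$c\ge2/(1+r_1)$.

\section{Robustness applications}\label{sec:app}

Each run of a robust algorithm supplies an opinion.
Running it on the geometric grid of~\cite{JOR22} yields their main result.

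\begin{Theorem}\label{thm:main}
Let $f:[0,\infty)\to[0,\infty)$ be known and non-decreasing, and let
$x\in\cM$ and $\alpha\in[0,\beta_{\max}]$ be unknown.
Suppose that on input $\beta\in(0,\beta_{\max}]$ an algorithm returns a point
of $\cM$, which is within $f(\beta)$ of $x$ whenever $\beta\ge\alpha$.
Fix $\theta>1$, $\epsilon>0$, and $b\in(0,\beta_{\max}]$ with
$f(b)\le\epsilon$.
Then $k=1+\lceil\log_\theta(\beta_{\max}/b)\rceil$ runs yield an estimate
$\hat x$ with
\[
d(\hat x,x)\le c\cdot\max\{f(\theta\alpha),\epsilon\}.
\]
One may take $c=2$, or $c=3$ using only $k-1$ distances between outputs and
storing two outputs at a time.
\end{Theorem}
\begin{proof}
For $i=1,\dots,k$, let $x_i$ be the output for
$\beta_i=\beta_{\max}\theta^{i-k}$, and let $r_i=f(\beta_i)$.
Let $a$ be the first index with $\beta_a\ge\alpha$, so opinions $a,\dots,k$
are correct.
Either $a=1$ and $\beta_a\le b$, or $\beta_a=\theta\beta_{a-1}<\theta\alpha$.
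Hence $r_a\le\max\{f(\theta\alpha),\epsilon\}$.
Apply Lemma~\ref{lem:two} or Lemma~\ref{lem:three}.
\end{proof}

If each run with $\beta\ge\alpha$ may fail with probability $\delta$, the
conclusion holds with probability at least $1-k\delta$ by the union bound.
The applications in~\cite{JOR22} to Gaussians and to batches of size $n$ are
the cases $f(\beta)=\cO(\beta\sqrt{\log(1/\beta)})$ and
$f(\beta)=\cO(\beta\sqrt{\log(1/\beta)/n})$.

Their third application, to the edge probability $p$ of an $n$-node
Erd\H{o}s--R\'enyi graph, uses a preliminary estimate because the promised
error depends on $p$.
Since our margins are arbitrary, each run can instead set its own.
By~\cite[Theorem~1.3]{AJKSZ22}, if a fraction $\alpha\le\beta<1/60$ of the
nodes is corrupt, one can compute $q\in[0,1]$ such that with probability at
least $1-10n^{-2}$,
\[
|q-p|\le f(\beta,p):=u\sqrt{p(1-p)}+v,
\qquad
u=C\Big(\tfrac{\sqrt{\log n}}{n}+\beta\sqrt{\tfrac{\log(1/\beta)}{n}}\Big),
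\quad
v=C\,\tfrac{\beta\log n}{n},
\]
where $C$ is an absolute constant.
Give $q$ the computable margin $r=2f(\beta,q)+u^2$.
When the run succeeds,
\[
|f(\beta,q)-f(\beta,p)|\le u\sqrt{|q-p|}\le\tfrac12\big(f(\beta,p)+u^2\big),
\]
so $f(\beta,p)\le r\le 3f(\beta,p)+2u^2$, and in particular the opinion is
correct.

For $n\ge61$, use the grid with $\beta_{\max}=1/61$, $\theta=2$, and $b=1/n$.
Every grid point exceeds $1/(2n)$, hence $u^2=\cO(v)$ and
$r_a=\cO(f(\beta_a,p))$.
As $\beta_a\le1/n$ or $\alpha\le\beta_a<2\alpha$, Lemma~\ref{lem:three} gives
error $\cO\big(f(\alpha,p)+n^{-2}\log n\big)$ with probability
$1-\cO(n^{-2}\log n)$.
The additive term in~\cite{JOR22} is $\cO(n^{-3/2}\log n)$.

\section{Extensions and limitations}\label{sec:ext}

Lemma~\ref{lem:two} requires a search of the whole space.
In a real inner-product space, as in $\ell_2$ mean estimation, one pass already
attains the optimal factor.
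The traveler simply walks toward $x_i$ and stops once within distance $r_i$ of
it.
That is, $w_0=x_1$ and $w_i$ is the projection of $w_{i-1}$ onto the ball of
radius $r_i$ around $x_i$.

\begin{Lemma}\label{lem:euclid}
In a real inner-product space, $w_k$ has factor 2.
\end{Lemma}
\begin{proof}
Suppose opinion $i$ is correct.
Both $w_i$ and $x$ lie in the ball, so $\|w_i-x\|\le2r_i$.
If the guess moves, then $w_i=x_i+r_ie$ and $w_{i-1}=w_i+te$ for a unit vector
$e$ and some $t>0$.
Since $\langle e,w_i-x\rangle=r_i-\langle e,x-x_i\rangle\ge0$, we have the
standard projection inequality $\|w_i-x\|\le\|w_{i-1}-x\|$.
So~\eqref{eq:step} holds with 2 in place of 3, and we conclude as before.
\end{proof}

Stopping between the named spots is essential to this gain.
Among estimators that return one of them, Lemma~\ref{lem:three} is optimal for
general metric spaces.

\begin{Lemma}\label{lem:select}
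An estimator that always returns one of $x_1,\dots,x_k$ cannot have a factor
$c<3$ for all $k$ and all metric spaces, even with increasing margins.
\end{Lemma}
\begin{proof}
Choose $\lambda>1$ with $2+1/\lambda>c$, and $k$ with $\lambda^{k-1}>c$.
In $\reals^k$ with the maximum norm, let $r_i=\lambda^i$, and let $x_i$ have
$-r_i$ in coordinate $i$ and $r_i$ elsewhere.
Returning $x_k$ fails for target $0$ and $a=1$, as the error is
$\lambda^{k-1}r_1$.
For $j<k$, take the target with $2r_{j+1}$ in coordinate $j$ and $0$
elsewhere.
Opinions $j+1,\dots,k$ are correct for it, while $x_j$ has error
$r_j+2r_{j+1}>c\,r_{j+1}$.
\end{proof}

\end{document}
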